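# Optimal Exact Matrix Completion from Uniform Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact completion of an $m\times n$ matrix of rank at most $r$ from uniformly random entries. The only assumption is that nonzero vectors of the column and row spaces have at least $k$ and $t$ nonzero coordinates. We compare independently sampled entries with independently sampled whole rows and columns. When $r/\log(m+n)\to\infty$, this comparison gives the sharp sampling threshold
$$p^*=1-\Big(1-\frac{r}{k+r-1}\Big)\Big(1-\frac{r}{t+r-1}\Big).$$
First, over every field, one deterministic decoder recovers each such matrix with high probability at sampling rate $(1+o(1))p^*$. In particular, every matrix with the smallest possible sparsity-numbers is recovered from $(1+o(1))\,r(m+n-r)$ random entries, which matches its degrees of freedom. Second, over the reals, no non-adaptive scheme has a better leading constant. The results are information-theoretic, and the decoder is not efficient. We close with an example in which rank minimization misses the threshold by an unbounded factor.

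## 1 Introduction

In this paper, we determine how close passive sampling can come to the lower bound on the number of observations in matrix completion. A rank-$r$ matrix has $r(m+n-r)$ degrees of freedom, and adaptive methods approach this count by reading $r$ well-chosen rows and columns. In applications such as recommendation systems, however, the observed positions cannot be chosen. The usual model is then uniform sampling.

For uniform sampling, Candès and Recht (2009) and Candès and Tao (2010) gave guarantees in terms of the coherence $\mu_0$. The optimal order $\mathcal O(\mu_0nr\log n)$ for $n\times n$ matrices was obtained recently (Hariri, 2026; Yan et al., 2026). Kelner et al. (2023) use $nr^{1+o(1)}$ entries, up to logarithmic factors, under a regularity condition on the two subspaces. None of these bounds reaches the number of degrees of freedom.

For adaptive sampling, following Krishnamurthy and Singh (2013) and Balcan and Zhang (2016), Ramazanli and Póczos (2020) replaced coherence by the *sparsity-number*. This parameter records only the support size of the sparsest vector in a subspace. They showed that the smallest sparsity-number allows adaptive recovery from exactly $r(m+n-r)$ entries.

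Our goal is to find the cost of uniform sampling under this parametrization, including the leading constant. This also measures how much adaptivity saves.

**Our Contributions.**

- We show that uniform sampling recovers every matrix that would be recovered reliably from random whole rows and columns of the same total density (Theorem 2). This holds over every field, with no assumption of incoherence, conditioning or genericity.
- We obtain the sharp threshold $p^*$ over the reals, for all shapes, all sparsity-numbers and all ranks $r\gg\log(m+n)$ (Corollary 3 and Theorem 4). Uniform sampling is then asymptotically optimal among all non-adaptive designs. At the smallest sparsity-numbers it also matches adaptive sampling.
- We show that this threshold differs from the threshold for uniqueness among rank-$r$ matrices. For every constant $K$, there are matrices with nearly optimal sparsity-numbers for which $Knr$ random entries admit a completion of rank at most $r/3$ (Theorem 6).

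**Related Work.** The sharp results known to us concern generic objects or dense measurements. For dense measurements, see Tan et al. (2012) over finite fields and Riegler et al. (2015) over the reals. The tangent-space test for local completability is due to Singer and Cucuringu (2010), and Király et al. (2015) developed its algebraic theory. Pimentel-Alarcón et al. (2016) complete generic, sufficiently wide matrices from $\mathcal O(\max(r,\log m))$ entries per column. For the related problem of generic graph rigidity, sharp thresholds were found by Lew et al. (2023) in fixed dimension and by Peled and Peleg (2024) for edge probability $o(n^{-1/2})$. A statement about generic matrices gives no guarantee for a specified matrix, whereas ours applies to every matrix in the class.

We use several known ideas. The inequality behind Lemma 1 is a classical property of the Lovász extension (Lovász, 1983). The lemma is also an instance of the supermodular comparison between associated and independent variables (Christofides and Vaggelatou, 2004). The example in Section 4 adapts the observation of Dvir (2016) that a good code can have a generator matrix that is low rank plus sparse. Its analysis uses the coloring bound on rank (Haemers, 1979) and greedy coloring of random graphs (Grimmett and McDiarmid, 1975).

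## 2 Preliminaries

**Notations.** The target is an $m\times n$ matrix $\mathbf M$ over a field $\mathbb F$, with column space $\mathbb U\subseteq\mathbb F^m$ and row space $\mathbb V\subseteq\mathbb F^n$. We put $N=m+n$, and all logarithms are natural. Restrictions to rows $R$, to columns $C$, and to a set $S$ of positions are written $\mathbf M_{R:}$, $\mathbf M_{:C}$ and $\mathbf M_S$. A *$p$-random* subset contains each element independently with probability $p$. A set function $f$ is *supermodular* if $f(A)+f(B)\le f(A\cup B)+f(A\cap B)$ for all $A,B$.

We fix an algebraically closed field $\mathbb K\supseteq\mathbb F$ of infinite transcendence degree over its prime field. For real matrices we take $\mathbb K=\mathbb C$.

### 2.1 Problem Setup

We observe $\mathbf M_\Omega$ for a $p$-random set $\Omega\subseteq[m]\times[n]$. The matrix is fixed before $\Omega$ is drawn.

**Sparsity-number.** As in Ramazanli and Póczos (2020), let
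$$\psi(\mathbb U)=\min\{\|u\|_0:u\in\mathbb U,\ u\ne0\}.$$
The sparsity-number is $\overline\psi(\mathbb U)=m-\psi(\mathbb U)$. It is at least $r-1$ when $\dim\mathbb U=r$.

Let $\mathcal M(r,k,t)$ be the set of nonzero matrices of rank at most $r$ with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. Put
$$a=k+r-1,\qquad b=t+r-1,\qquad p^*=\frac{r(a+b-r)}{ab}.$$
We assume $a\le m$ and $b\le n$, since otherwise the class has no member of rank $r$.

**Miss probability.** A set $R\subseteq[m]$ *misses* $\mathbb U$ if some nonzero $u\in\mathbb U$ vanishes on $R$. Equivalently, $\operatorname{rank}\mathbf M_{R:}<\operatorname{rank}\mathbf M$. Let $\phi_{\mathbb U}(\rho)$ be the probability that a $\rho$-random set misses $\mathbb U$. It is unchanged by extending the field.

**Pinning.** The tangent space at a matrix $\mathbf X$ is
$$T_{\mathbf X}=\{\mathbf X\mathbf Y+\mathbf Z\mathbf X:\ \mathbf Y\in\mathbb K^{n\times n},\ \mathbf Z\in\mathbb K^{m\times m}\}.$$
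A set $S$ *pins* $\mathbf X$ if no nonzero element of $T_{\mathbf X}$ vanishes on $S$. Every superset of $S$ then pins $\mathbf X$ too.

For a family $\mathcal C$ containing $\mathbf X$, we say that $S$ *singles out* $\mathbf X$ in $\mathcal C$ if $S$ pins $\mathbf X$ and no other member of $\mathcal C$ pinned by $S$ agrees with $\mathbf X$ on $S$.

### 2.2 Matrix Completion with Adaptive Sampling

The *cross* of $R$ and $C$ is
$$\mathrm{Cr}(R,C)=(R\times[n])\cup([m]\times C).$$
If $R$ does not miss $\mathbb U$ and $C$ does not miss $\mathbb V$, linear algebra recovers $\mathbf M$ from this cross.

The algorithm **ERR** of Ramazanli and Póczos (2020) adaptively finds such a cross with $|R|=|C|=r$. If $k/m$ and $t/n$ are bounded below and $r\to\infty$, their Theorem 2 gives recovery with high probability from $(1+o(1))\,r(m+n-r)$ observations. A sparse uniform sample typically contains no complete row or column, so this reconstruction is not available to us.

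## 3 Main Results

We first compare a random cross with a uniform sample. We then turn the comparison into a decoder and evaluate its cost in terms of sparsity-numbers. Proofs are in the appendices.

### 3.1 From Whole Rows and Columns to Single Entries

Throughout, $p_1,p_2\in[0,1]$ and
$$p=1-(1-p_1)(1-p_2).$$

**Lemma 1.** *Let $R\subseteq[m]$ be $p_1$-random and, independently, let $C\subseteq[n]$ be $p_2$-random. Let $\Omega$ be $p$-random. Every supermodular function $f$ on the subsets of $[m]\times[n]$ satisfies*
$$\mathbb E f(\Omega)\le\mathbb E f(\mathrm{Cr}(R,C)).$$

The two random sets have the same expected size, so the comparison loses no constant factor.

We apply it to two measures of remaining uncertainty. The first is the dimension of the space of tangent vectors that vanish on the sample. It controls local ambiguity, but leaves open the possibility of many isolated completions. The second is a conditional entropy, which handles these completions. Over an infinite field we build it from the degrees of coordinate projections.

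### 3.2 Exact Completion Problem

#### 3.2.1 Exact completion over any field

The decoder arranges the admissible matrices in layers. It removes those that a random sample is likely to single out, and repeats on the remainder. Given the observations, it returns the pinned completion that survived longest.

> **PER: Passive exact recovery.**
>
> **Input:** $p_1,p_2$, a tolerance $\eta>0$, and the observations $(\Omega,\mathbf M_\Omega)$.
>
> **Initialize:** Let $\mathcal C_0$ consist of all matrices over $\mathbb K$ whose column and row spaces satisfy $\phi_{\mathbb U}(p_1)+\phi_{\mathbb V}(p_2)\le\eta$. Set $\ell=0$.
>
> 1. **While** $\mathcal C_\ell\neq\emptyset$: let $\mathcal C_{\ell+1}$ consist of the members of $\mathcal C_\ell$ that a $p$-random set singles out in $\mathcal C_\ell$ with probability less than $1-N^7\eta$, and increase $\ell$.
> 2. Let $\mathcal L$ be the set of matrices in $\mathcal C_0$ that are pinned by $\Omega$ and agree with the observations.
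> 3. Take the largest $\ell$ with $\mathcal L\cap\mathcal C_\ell\ne\emptyset$.
>
> **Output:** The unique member of $\mathcal L\cap\mathcal C_\ell$, or failure if there is no such unique matrix.

Line 1 does not depend on the observations. We prove that it terminates and that each $\mathcal C_\ell$ is a finite Boolean combination of polynomial equations. Over the reals, **PER** is therefore a Borel function of the data. We make no claim about its running time.

**Theorem 2.** *Over any field, let $\mathbf M$ satisfy $\phi_{\mathbb U}(p_1)+\phi_{\mathbb V}(p_2)\le\eta$. Then* **PER** *exactly recovers $\mathbf M$ from a $p$-random set of entries with probability at least $1-N^7\eta$.*

#### 3.2.2 The sharp threshold in terms of sparsity-numbers

The sparsity-number bounds the miss probability (Lemma 7), which gives the following.

**Corollary 3.** *Let $0<\epsilon<1$ and $\Lambda=\log(2N^7/\epsilon)$. Suppose that*
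$$p\ \ge\ \min\Big\{1,\ \Big(1+\sqrt{\frac{2\Lambda}{r}}+\frac{2\Lambda}{r}\Big)p^*\Big\}.$$
*Then, over any field,* **PER** *recovers each $\mathbf M\in\mathcal M(r,k,t)$ with probability at least $1-\epsilon$. Its parameters depend only on $m,n,r,k,t,p,\epsilon$.*

The constant cannot be improved, even by designing the sample.

**Theorem 4.** *Let $\mathbb F=\mathbb R$. Fix any distribution of $\Omega$ that does not depend on the matrix, and any measurable, possibly randomized, decoder.*

1. *Some rank-$r$ matrix in $\mathcal M(r,k,t)$ is recovered with probability at most $\mathbb E|\Omega|/(p^*mn)$.*
2. *If $\Omega$ is $p$-random with $p\le(1-\gamma)p^*$ and $\gamma>0$, some such matrix is recovered with probability at most $\exp(-\gamma^2r(a+b-r)/2)$.*

Together they give the threshold.

**Corollary 5.** *If $r/\log N\to\infty$, then $p^*$ is the sharp threshold for exact recovery of the real class $\mathcal M(r,k,t)$. The optimal worst-case success probability tends to $1$ at rate $\min\{1,(1+\gamma)p^*\}$ and to $0$ at rate $(1-\gamma)p^*$, for each fixed $\gamma\in(0,1)$.*

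Two cases show what adaptivity saves in this range of ranks.

- **Smallest sparsity-numbers.** If $\overline\psi(\mathbb U)=\overline\psi(\mathbb V)=r-1$, then $a=m$, $b=n$ and $p^*mn=r(m+n-r)$. Uniform sampling matches the adaptive count to first order. Examples are the matrices $\mathbf M_{ij}=(1+x_iy_j)^{r-1}$ with distinct real $x_i$ and distinct real $y_j$, however coherent or ill-conditioned they are.
- **Constant relative support.** If $m=n$, $k=t=\delta n$ for a fixed $\delta$, and $r=o(n)$, then $p^*n^2=(1+o(1))\,2nr/\delta$. Since **ERR** uses $(1+o(1))\,2nr$ entries, it gains asymptotically the factor $1/\delta$ over the best non-adaptive scheme.

## 4 A Synthetic Example

When computation is ignored, the usual decoder returns a completion of minimum rank. The following construction shows that this decoder does not attain the threshold.

**Theorem 6.** *For all fixed $K>0$ and $\gamma\in(0,1)$, there are $c>0$ and a sequence of real $n\times n$ matrices of rank $r=n^c$ with $\psi(\mathbb U),\psi(\mathbb V)\ge(1-\gamma)n$ and the following property. At rate $p=Kr/n$, with probability tending to $1$, some matrix of rank at most $r/3$ agrees with all observed entries.*

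By Corollary 3, **PER** recovers the same matrices from $(2+o(1))\,nr/(1-\gamma)$ entries. Thus Corollary 3 cannot be proved by showing that the sample has a unique completion of rank at most $r$.

## 5 Conclusion

For superlogarithmic rank, the two sparsity-numbers determine the worst-case cost of passive exact completion, including its leading constant. Uniform sampling is as good as any non-adaptive design, and it reaches the degrees-of-freedom bound when the sparsity-numbers are smallest. Two questions remain: the sharp constant for $r=\mathcal O(\log N)$, where poorly sampled rows and columns matter, and whether a polynomial-time decoder can attain $p^*$.

## Appendix A. Properties of Sampling, Sparsity-Number and Pinning

### A.1 Proof of Lemma 1

Let $h$ be supermodular on the subsets of $Q=\{e_1,\dots,e_q\}$, and put $E_i=\{e_1,\dots,e_i\}$. For $A\subseteq Q$, supermodularity gives
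$$h(A)-h(\emptyset)=\sum_{e_i\in A}\big(h(A\cap E_i)-h(A\cap E_{i-1})\big)\le\sum_{e_i\in A}\big(h(E_i)-h(E_{i-1})\big).$$
For a $\rho$-random $A$, taking expectations yields
$$\mathbb E h(A)\le(1-\rho)h(\emptyset)+\rho h(Q).\tag{1}$$

List the rows and columns, as sets of positions, as $Q_1,\dots,Q_N$. Put $\rho_\ell=p_1$ for a row and $\rho_\ell=p_2$ for a column. Let $A_\ell$ be a $\rho_\ell$-random subset of $Q_\ell$. Let $B_\ell$ equal $Q_\ell$ with probability $\rho_\ell$ and be empty otherwise. All these sets are independent. Define
$$\Omega_\ell=\bigcup_{i\le\ell}A_i\cup\bigcup_{i>\ell}B_i,\qquad S_\ell=\bigcup_{i<\ell}A_i\cup\bigcup_{i>\ell}B_i.$$
Then $\Omega_0$ is the random cross. Each position lies in one row and one column, so $\Omega_N$ is $p$-random.

We have $\Omega_{\ell-1}=S_\ell\cup B_\ell$ and $\Omega_\ell=S_\ell\cup A_\ell$. Condition on $S_\ell$ and apply (1) to $h(A)=f(S_\ell\cup A)$. This gives
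$$\mathbb E f(\Omega_N)\le\mathbb E f(\Omega_{N-1})\le\dots\le\mathbb E f(\Omega_0).\tag{2}$$
∎

### A.2 Sparsity-number and miss probability

**Lemma 7.** *If $\dim\mathbb U\le r$ and $\psi(\mathbb U)\ge k$, then $\phi_{\mathbb U}(\rho)\le\Pr[\mathrm{Bin}(k+r-1,\rho)\le r-1]$.*

*Proof.* Reveal the coins that define $R$ one at a time. Let $\mathbb U'$ be the subspace of $\mathbb U$ vanishing on the coordinates found so far to lie in $R$. As long as some unrevealed coordinate lies in the support of $\mathbb U'$, reveal its coin. Each head lowers $\dim\mathbb U'$ by one. When the process stops, extend the sequence with fresh coins.

Suppose a nonzero $u\in\mathbb U$ vanishes on $R$. Then $u$ stays in $\mathbb U'$, so the process sees at most $r-1$ heads. It also sees a tail at each of the at least $k$ coordinates in the support of $u$. The $k$-th tail therefore occurs among the first $k+r-1$ coins. ∎

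### A.3 Pinned matrices

**Lemma 8.** *(a) If $R$ and $C$ do not miss the column and row spaces of $\mathbf X$, then $\mathrm{Cr}(R,C)$ pins $\mathbf X$. (b) Two matrices that are pinned by the same cross and agree on it are equal.*

*Proof.* (a) There is a projection $\Pi_1$ onto the column space such that $\Pi_1x$ depends only on $x_R$. Choose $\Pi_2$ likewise for the row space and $C$. Every $\mathbf W\in T_{\mathbf X}$ satisfies $(I-\Pi_1)\mathbf W(I-\Pi_2)^\top=0$. If $\mathbf W$ vanishes on the cross, then $\Pi_1\mathbf W=0$ and $\mathbf W\Pi_2^\top=0$. Hence $\mathbf W=0$.

(b) Let the cross pin $\mathbf X$. We may assume $R\ne[m]$ and $C\ne[n]$, since otherwise the cross contains every position. If a nonzero $u$ in the column space vanished on $R$, then $ue_j^\top\in T_{\mathbf X}$ would vanish on the cross for any $j\notin C$. So $R$ does not miss the column space, and likewise $C$ does not miss the row space.

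It follows that $\operatorname{rank}\mathbf X_{R\times C}=\operatorname{rank}\mathbf X$. For any largest nonsingular submatrix $\mathbf X_{R'\times C'}$ of $\mathbf X_{R\times C}$, we then have
$$\mathbf X=\mathbf X_{:C'}\,\mathbf X_{R'\times C'}^{-1}\,\mathbf X_{R':}.$$
The right side depends only on the cross. ∎

**Lemma 9.** *For $\mathbf X\in\mathcal C_0$ and $0\le\ell\le N$, the set $\Omega_\ell$ fails to pin $\mathbf X$ with probability at most $mn\eta$.*

*Proof.* Let $K_S=\{\mathbf W\in T_{\mathbf X}:\mathbf W_S=0\}$. We have $K_{A\cup B}=K_A\cap K_B$ and $K_A+K_B\subseteq K_{A\cap B}$, so $\dim K_S$ is supermodular. Lemma 8(a) gives $\mathbb E\dim K_{\Omega_0}\le mn\eta$. Now apply (2) and Markov's inequality. ∎

**Lemma 10.** *At most $L=N^{mn+1}$ matrices over $\mathbb K$ are pinned by a given set $S$ and take given values on it.*

*Proof.* Fix a rank $s$. Consider the system that prescribes the values on $S$ and sets all minors of order $s+1$ to zero. At a matrix $\mathbf X$ of rank $s$, the differentials of these minors have common kernel $T_{\mathbf X}$. This is seen by changing bases so that $\mathbf X=\operatorname{diag}(I_s,0)$. A pinned solution of rank $s$ therefore has zero Zariski tangent space, so it is an isolated solution.

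By Bézout's inequality, the common zero set of polynomials of degree at most $s+1$ in $mn$ variables has at most $(s+1)^{mn}$ irreducible components (Heintz and Schnorr, 1980). Sum over $0\le s\le\min(m,n)\le N-1$. ∎

## Appendix B. Proof of Theorem 2

The proof has six steps.

- *Step 1.* Group matrices by the polynomial equations they satisfy.
- *Step 2.* Define a supermodular entropy for finitely many such groups.
- *Step 3.* Bound the error caused by groups that are not pinned.
- *Step 4.* Pass from the cross to the uniform sample.
- *Step 5.* Show that the loop of **PER** terminates.
- *Step 6.* Show that the output is correct.

*Step 1.* Let $\mathbb F_0$ be the prime field of $\mathbb K$. The *type* of a finite tuple $x$ over $\mathbb K$ is the ideal of polynomials over $\mathbb F_0$ that vanish at $x$. Its *dimension* is the transcendence degree of $\mathbb F_0(x)$ over $\mathbb F_0$. A set is *constructible* if it is a finite Boolean combination of polynomial equations over $\mathbb F_0$. We use three standard facts (see Marker, 2002).

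- **(F1)** Two tuples have the same type if and only if an automorphism of $\mathbb K$ maps one to the other.
- **(F2)** A set defined over $\mathbb K$ by a first-order formula in the language of rings, without parameters, is constructible.
- **(F3)** A constructible set is a union of types, and only finitely many of its types have the largest dimension.

For (F3), write the set as a finite union of pieces $V(\mathfrak p)\setminus V(f)$ with $\mathfrak p$ prime and $f\notin\mathfrak p$. Each piece contains the type $\mathfrak p$, and its other types have smaller dimension.

By (F1), whether $S$ pins $\mathbf X$ depends only on the type $\tau$ of $\mathbf X$. If it does, define
$$d_\tau(S)=\#\{\mathbf X'\text{ of type }\tau:\ \mathbf X'_S=\mathbf X_S\}.$$
This number does not depend on the choice of $\mathbf X$, and $1\le d_\tau(S)\le L$ by Lemma 10. So $\mathbf X$ has a finite orbit under the automorphisms that fix $\mathbf X_S$, and it is algebraic over $\mathbb F_0(\mathbf X_S)$. Consequently,
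$$\text{if $S$ pins $\mathbf X$, then $\mathbf X$ and $\mathbf X_S$ have the same dimension.}\tag{3}$$

Write $\tau\sim_S\tau'$ if matrices of these two types have restrictions to $S$ of the same type. By (F1), every matrix of type $\tau$ then agrees on $S$ with some matrix of type $\tau'$.

*Step 2.* Fix a finite nonempty set $\mathcal P$ of types of matrices in $\mathcal C_0$. Let $\mathcal P_S$ be the set of those pinned by $S$. For $S\subseteq A$ and $\tau\in\mathcal P_S$, put
$$c_\tau(S,A)=\#\{\tau'\in\mathcal P_S:\tau'\sim_A\tau\}.$$
By Lemma 10, $1\le c_\tau(S,A)\le L$. Define
$$h_S(A)=\frac1{|\mathcal P|}\sum_{\tau\in\mathcal P_S}\log\big(c_\tau(S,A)\,d_\tau(A)\big).$$

**Lemma 11.** *For fixed $S$, the function $h_S$ is supermodular on the supersets of $S$.*

*Proof.* It suffices to treat the contribution of one $\sim_S$-class $\mathcal Q\subseteq\mathcal P_S$. Fix a tuple $y$ whose type is the common type of the restrictions to $S$. Define a random matrix $\mathbf X$ with finite support as follows. Choose $\tau\in\mathcal Q$ uniformly, and then choose uniformly one of the $d_\tau(S)$ matrices of type $\tau$ that restrict to $y$.

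Let $A\supseteq S$, and let $z$ be a possible value of $\mathbf X_A$. The types that can produce $z$ form one $\sim_A$-class of $\mathcal P_S$, and this class lies inside $\mathcal Q$. Let $e(z)$ be the number of tuples $z'$ that have the type of $z$ and satisfy $z'_S=y$.

Take any $\tau$ in that class. By (F1), restriction to $A$ maps the matrices of type $\tau$ extending $y$ onto these $e(z)$ tuples, and every fiber has size $d_\tau(A)$. Hence $d_\tau(S)=e(z)\,d_\tau(A)$, and
$$\Pr[\mathbf X\text{ has type }\tau,\ \mathbf X_A=z]=\frac{1}{|\mathcal Q|}\cdot\frac{d_\tau(A)}{d_\tau(S)}=\frac1{|\mathcal Q|\,e(z)}.$$
This probability does not depend on $\tau$. So, given $\mathbf X_A=z$, the type is uniform among $c_\tau(S,A)$ possibilities. Given the type as well, the matrix is uniform among $d_\tau(A)$ possibilities. In terms of Shannon entropy,
$$\frac1{|\mathcal Q|}\sum_{\tau\in\mathcal Q}\log\big(c_\tau(S,A)\,d_\tau(A)\big)=H(\mathbf X\mid\mathbf X_A)=H(\mathbf X)-H(\mathbf X_A).$$
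The function $A\mapsto H(\mathbf X_A)$ is submodular, which proves the lemma. ∎

*Step 3.* Put
$$g(S)=h_S(S),\qquad\theta(S)=1-\frac{|\mathcal P_S|}{|\mathcal P|}.$$
We claim that, for $S\subseteq A$,
$$0\le g(A)-h_S(A)\le N^3\theta(S).\tag{4}$$
Since $\mathcal P_S\subseteq\mathcal P_A$, the quantity $|\mathcal P|\,(g(A)-h_S(A))$ equals
$$\sum_{\tau\in\mathcal P_A\setminus\mathcal P_S}\log\big(c_\tau(A,A)\,d_\tau(A)\big)+\sum_{\tau\in\mathcal P_S}\log\frac{c_\tau(A,A)}{c_\tau(S,A)}.$$
All terms are nonnegative. The first sum is at most $2|\mathcal P\setminus\mathcal P_S|\log L$.

For the second sum, consider a $\sim_A$-class of $\mathcal P_A$ with $u>0$ members in $\mathcal P_S$ and $v$ other members. It contributes $u\log(1+v/u)\le v$. So the second sum is at most $|\mathcal P\setminus\mathcal P_S|$. Finally, $2\log L+1\le N^2\log N+1\le N^3$. This proves (4).

*Step 4.* We use the sets of Appendix A.1. Fix $\ell$, condition on $S=S_\ell$, and write $Q=Q_\ell$ and $\rho=\rho_\ell$. For $A\subseteq Q$, let
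$$\Delta(A)=g(S\cup A)-h_S(S\cup A).$$
Lemma 11 and (1) give
$$\mathbb E\,h_S(S\cup A_\ell)\le(1-\rho)g(S)+\rho\,g(S\cup Q)-\rho\,\Delta(Q).$$
We have $\Pr[A_\ell=Q]\le\rho$ and $\Pr[A_\ell\ne Q]\le|Q|(1-\rho)$. So (4) gives
$$\mathbb E\,\Delta(A_\ell)\le\rho\,\Delta(Q)+|Q|(1-\rho)N^3\theta(S).$$
Adding the two inequalities and averaging over $S_\ell$, we obtain
$$\mathbb E g(\Omega_\ell)\le\mathbb E g(\Omega_{\ell-1})+|Q_\ell|\,N^3(1-\rho_\ell)\,\mathbb E\theta(S_\ell).$$

The set $B_\ell$ is empty with probability $1-\rho_\ell$, independently of $S_\ell$, and in that case $\Omega_{\ell-1}=S_\ell$. Together with Lemma 9, this shows
$$(1-\rho_\ell)\,\mathbb E\theta(S_\ell)\le\mathbb E\theta(\Omega_{\ell-1})\le mn\eta.$$
By Lemma 8(b), $g$ vanishes on every cross. Since $\sum_\ell|Q_\ell|=2mn$, summing over $\ell$ gives
$$\mathbb E g(\Omega)\le2(mn)^2N^3\eta\le N^7\eta/8.$$

Call $\Omega$ *good for* $\tau$ if it pins $\tau$ and $c_\tau(\Omega,\Omega)=d_\tau(\Omega)=1$. A pinned type for which $\Omega$ is not good contributes at least $(\log2)/|\mathcal P|$ to $g(\Omega)$. Therefore
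$$\frac1{|\mathcal P|}\sum_{\tau\in\mathcal P}\Pr[\Omega\text{ is not good for }\tau]\le mn\eta+\frac{N^7\eta}{8\log2}\le N^7\eta.\tag{5}$$

*Step 5.* Membership in $\mathcal C_0$ is determined by the ranks of submatrices, so $\mathcal C_0$ is constructible. Suppose $\mathcal C_\ell$ is constructible. For each $S$, the statement "$S$ singles out $\mathbf X$ in $\mathcal C_\ell$" is first-order. Membership in $\mathcal C_{\ell+1}$ is a Boolean combination of these finitely many statements and of membership in $\mathcal C_\ell$. By (F2), $\mathcal C_{\ell+1}$ is constructible.

Suppose $\mathcal C_\ell\neq\emptyset$. Let $D$ be the largest dimension of its types, and let $\mathcal P$ be the set of its types of dimension $D$. This set is finite by (F3). By (5), there is $\tau\in\mathcal P$ for which $\Omega$ is good with probability at least $1-N^7\eta$.

Let $\mathbf X$ have type $\tau$, and let $\Omega$ be good for $\tau$. Suppose $\mathbf X'\in\mathcal C_\ell$ is pinned by $\Omega$ and $\mathbf X'_\Omega=\mathbf X_\Omega$. Applying (3) to both matrices shows that $\mathbf X'$ has dimension $D$, so its type lies in $\mathcal P_\Omega$. Since $c_\tau(\Omega,\Omega)=1$, that type is $\tau$. Since $d_\tau(\Omega)=1$, we get $\mathbf X'=\mathbf X$. Thus $\Omega$ singles out $\mathbf X$ in $\mathcal C_\ell$.

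It follows that $\mathcal C_{\ell+1}$ contains no matrix of type $\tau$. Each iteration therefore lowers $D$, or keeps $D$ and lowers the finite number of types of dimension $D$. So the loop terminates.

*Step 6.* The matrix $\mathbf M$ lies in $\mathcal C_0$. By Step 5, it lies in $\mathcal C_\ell\setminus\mathcal C_{\ell+1}$ for some $\ell$ that does not depend on $\Omega$. By the definition of $\mathcal C_{\ell+1}$, with probability at least $1-N^7\eta$ the set $\Omega$ singles out $\mathbf M$ in $\mathcal C_\ell$. In that case $\mathcal L\cap\mathcal C_\ell=\{\mathbf M\}$ and $\mathcal L\cap\mathcal C_{\ell+1}=\emptyset$, so **PER** outputs $\mathbf M$. ∎

### B.1 Proof of Corollary 3

Put $\mu=r+\sqrt{2r\Lambda}+2\Lambda$, and take
$$p_1=\min(1,\mu/a),\qquad p_2=\min(1,\mu/b),\qquad\eta=2e^{-\Lambda}=\epsilon/N^7.$$
If $p_1=1$, then $\phi_{\mathbb U}(p_1)=0$. Otherwise, Lemma 7 and the Chernoff bound give
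$$\phi_{\mathbb U}(p_1)\le\exp\Big(-\frac{(\mu-r)^2}{2\mu}\Big)\le e^{-\Lambda}.$$
The same holds for $\mathbb V$. So Theorem 2 applies, with failure probability at most $\epsilon$.

The sampling rate is $F(\mu)$, where $F(x)=1-(1-x/a)_+(1-x/b)_+$. This function is concave on $[0,\infty)$, with $F(0)=0$ and $F(r)=p^*$. Hence $F(\mu)\le\min\{1,(\mu/r)p^*\}$. For a larger rate, increase $p_1$, which can only decrease $\phi_{\mathbb U}(p_1)$. ∎

## Appendix C. Proof of Theorem 4

Choose uniformly random sets $I\subseteq[m]$ and $J\subseteq[n]$ of sizes $a$ and $b$. Let $\mathbf M$ vanish outside $I\times J$ and equal $\mathbf G\mathbf H^\top$ on it, where $\mathbf G\in\mathbb R^{a\times r}$ and $\mathbf H\in\mathbb R^{b\times r}$ have independent standard Gaussian entries. Almost surely, any $r$ rows of either factor are independent. So $\mathbf M$ has rank $r$, with $\psi(\mathbb U)=a-r+1=k$ and $\psi(\mathbb V)=t$.

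The rank-$r$ matrices of size $a\times b$ form an analytic manifold of dimension $D=r(a+b-r)=p^*ab$. The law of $\mathbf G\mathbf H^\top$ has a density on this manifold, because multiplication is a submersion at factors of full rank.

Fix $I,J,\Omega$ and the decoder's randomness, and suppose $|\Omega\cap(I\times J)|<D$. The observation map is analytic. Outside a null set it has locally constant rank, and this rank is less than $D$. In suitable local coordinates it is therefore a projection with fibers of positive dimension. The measurable set of correctly decoded matrices meets each fiber in at most one point. By Fubini's theorem, this set is null.

The average success probability is thus at most $\Pr[\,|\Omega\cap(I\times J)|\ge D\,]$. The count has mean $ab\,\mathbb E|\Omega|/(mn)$, so Markov's inequality gives the bound in part 1. In part 2 the count is binomial with mean at most $(1-\gamma)D$, and the Chernoff bound gives $e^{-\gamma^2D/2}$. In each case, some matrix in the class has success probability at most the average. ∎

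## Appendix D. Proof of Theorem 6

*Step 1: the matrix.* Fix an integer $w$ with $(7/8)^w\le\gamma/2$. Let $r\to\infty$ through multiples of $8$, and put $n=r^{w+2}$. Let $\mathbf G$ be an $(r/8)\times r$ Vandermonde matrix with distinct nodes. Every nonzero vector in its kernel has more than $r/8$ nonzero coordinates.

For each word $\sigma\in[r]^w$, let $\mathbb W_\sigma\subseteq\mathbb R^r$ be spanned by the rows of $\mathbf G$ and by $e_{\sigma_1},\dots,e_{\sigma_w}$. Choose $r^2$ vectors in $\mathbb W_\sigma$ such that any $\dim\mathbb W_\sigma$ of them span it. Stack the vectors for all words as the rows of $\mathbf P\in\mathbb R^{n\times r}$, and set $\mathbf M=\mathbf P\mathbf P^\top$.

Let $x\ne0$. If $x\perp\mathbb W_\sigma$, then $\mathbf Gx=0$ and $x$ vanishes at every letter of $\sigma$. This holds for at most a fraction $(7/8)^w$ of the words. For any other word, fewer than $r$ of its $r^2$ vectors are orthogonal to $x$. For large $r$, therefore,
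$$\|\mathbf Px\|_0\ge\big(1-(7/8)^w-1/r\big)n\ge(1-\gamma)n.$$
So $\mathbf M$ has rank $r$ and the required sparsity-numbers.

Write $\mathbf P=\mathbf Z\mathbf G+\mathbf H$, where each row of $\mathbf H$ is supported on the letters of its word. Then
$$\mathbf M=\mathbf H\mathbf H^\top+\mathbf Z\mathbf G\mathbf P^\top+\mathbf H\mathbf G^\top\mathbf Z^\top.$$
The last two terms have total rank at most $r/4$. It suffices to find, with high probability, a matrix of rank $o(r)$ that agrees with $\mathbf E=\mathbf H\mathbf H^\top$ on $\Omega$.

*Step 2: reduction to coloring.* Let $\Gamma$ be the set of positions $(i,j)$ whose words share a letter. It contains the support of $\mathbf E$ and has at most $w^2n/r$ positions in each row and column.

Call the positions of $\Omega\cap\Gamma$ *marked*. Each row and column has at most $Kw^2$ marked positions in expectation. Put $u=\lceil\log n/\sqrt{\log\log n}\,\rceil$. The probability that some row or column has more than $u$ marked positions is at most $2n(eKw^2/u)^u=o(1)$. Condition on an outcome of $\Omega\cap\Gamma$ for which none does, and let $J_i$ be the set of columns marked in row $i$.

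Say that distinct rows $i,i'$ *conflict* if $\Omega$ meets
$$(\{i\}\times J_{i'})\cup(\{i'\}\times J_i).$$
Let $I$ be a set of rows without conflicts, and let $j$ be a column. Either $I\times\{j\}$ contains no marked position, in which case all its observed values of $\mathbf E$ are zero, or it contains exactly one observed position. So one row vector fits the observations of $\mathbf E$ in all rows of $I$. It remains to partition the rows into $o(r)$ sets without conflicts.

*Step 3: the coloring.* Each $J_i$ meets at most $u(u-1)$ other sets $J_{i'}$. Split the rows into at most $u^2$ groups, within each of which the sets $J_i$ are pairwise disjoint. Inside a group, the conflict events of different pairs depend on disjoint sets of positions. Those of these positions that lie in $\Gamma$ are known to be unobserved. The events are therefore independent, and each has probability at most $\pi=2up=o(1)$.

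Put $z=\lfloor\log r/(4\pi)\rfloor$. Process each group one row at a time, keeping $\lceil\sqrt r\,\rceil$ open bins. Place each row in an open bin with which it has no conflict. When a bin reaches $z$ rows, close it and open an empty one.

The pairs involving a new row have not yet been examined. So each open bin accepts the row independently, with probability at least $(1-\pi)^z\ge r^{-1/3}$ for large $r$. The probability that any row cannot be placed is at most $n\exp(-r^{1/6})=o(1)$.

The total number of bins is at most
$$\frac nz+u^2\lceil\sqrt r\,\rceil=\mathcal O\Big(\frac{Kur}{\log r}\Big)+o(r)=o(r),$$
because $u=o(\log n)$ and $\log n=(w+2)\log r$. Hence, with probability tending to $1$, the observations of $\mathbf M$ have a completion of rank at most $r/4+o(r)\le r/3$. ∎
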